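\documentclass[1p,preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}
\title{On the Vandermonde determinants of unions of grids:\\ generic unisolvence and separation of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the rank of bivariate interpolation of total degree $n$ on a union of any number of tensor product grids, or of lower subsets of grids, whose grid lines are generic and independent. The answer depends only on a partition $\sigma$, to which an $a\times b$ grid contributes the parts $a+b-1,a+b-3,\ldots,|a-b|+1$. For $(n+1)(n+2)/2$ points, the Vandermonde determinant is a nonzero polynomial in the coordinates of the lines if and only if $\sigma$ is dominated by $(n+1,n,\ldots,1)$. In that case its variables separate if and only if the two partitions are equal. In particular, the Padua-like sizes are the only ones for which two grids can be unisolvent.
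\end{abstract}
\end{frontmatter}

\section{Introduction}
The starting point of this paper is the factorization theorem of De Marchi and Usevich \cite{DU14}. We first recall the configuration to which it applies.

The Padua points \cite{BCD06} are unisolvent for the space $\Pi_n$ of bivariate polynomials of total degree at most $n$. They consist of two tensor product grids, which for even $n$ have sizes
\[
\left(\tfrac n2+1\right)\times\left(\tfrac n2+1\right)\qquad\text{and}\qquad \tfrac n2\times\left(\tfrac n2+1\right).
\]
If the grid lines are allowed to move, one obtains the \emph{Padua-like points}. Bos, De Marchi and Waldron \cite{BDW09} conjectured, and \cite{DU14} proved, that their Vandermonde determinant is a function of the abscissas times a function of the ordinates. Unisolvence for interlacing lines was then shown in \cite{CD15}. Floater \cite{Flo17} treated two interlacing grids of any sizes, with suitable polynomial spaces; see also \cite{CGW21}. Brown \cite{Bro26} has expanded general multivariate Vandermonde determinants as sums of separated terms, and suggests using such expansions to explain factorization and vanishing for special configurations.

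Interpolation on one grid, or on one lower subset of a grid, is classical \cite{DF14}, and the unisolvence results above concern two grids. Here we answer two questions for any number of grids or lower sets of any sizes. Which unions can be unisolvent for $\Pi_n$? For which of them do the variables separate?

For grids the answers are as follows. Replace each $a\times b$ grid by the numbers
\[
a+b-1,\quad a+b-3,\quad\ldots,\quad |a-b|+1,
\]
and sort all these numbers into one list $\sigma_1\ge\sigma_2\ge\cdots$. Suppose that the total number of points is $\dim\Pi_n$. If
\[
\sigma_1+\cdots+\sigma_k\le (n+1)+n+\cdots+(n+2-k),\qquad k=1,\ldots,n+1,
\]
then the union is unisolvent for generic grid lines. Otherwise it is unisolvent for no choice of the lines. In the first case, the variables separate exactly when all these inequalities are equalities. The Padua-like points are such an equality case.

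We also find the generic rank for any number of points, even in the presence of an arbitrary fixed set of further nodes. The positive results concern generic lines, chosen independently for the different grids. We make no claim about Lebesgue constants.

\section{Notation}
We write $t_+=\max(t,0)$ and $N_n=\dim\Pi_n$, with $\Pi_n=\{0\}$ for $n<0$. For a finite set $\calZ\subset\bbR^2$, let $d_\calZ(n)$ be the dimension of the space of polynomials in $\Pi_n$ that vanish on $\calZ$. Put
\[
H_\calZ(n)=N_n-d_\calZ(n),\qquad h_\calZ(s)=H_\calZ(s)-H_\calZ(s-1).
\]
Thus $H_\calZ(n)$, the Hilbert function, is the rank of the Vandermonde matrix of $\calZ$ for $\Pi_n$.

We order monomials by total degree and then by the exponent of $x$. Then $h_\calZ(s)$ counts the monomials of degree $s$ that are not leading monomials of polynomials vanishing on $\calZ$. Multiplying $p\ge1$ monomials of degree $s$ by $x$ and $y$ gives at least $p+1$ monomials. Hence
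\begin{equation}\label{eq:unimodal}
h_\calZ(s)=s+1\ \text{ if } d_\calZ(s)=0,\qquad h_\calZ(s+1)\le h_\calZ(s)\le s\ \text{ if } d_\calZ(s)>0 .
\end{equation}
So, for $k\ge1$, the set $\{s: h_\calZ(s)\ge k\}$ is empty or is an interval starting at $k-1$. We denote its cardinality by $\sigma_k(\calZ)$. These numbers form a partition $\sigma(\calZ)$ of $|\calZ|$ into distinct parts. For $k\ge0$ we put
\[
E_k(\calZ)=\sum_{s}(h_\calZ(s)-k)_+=\sum_{i>k}\sigma_i(\calZ).
\]
Summing $h_\calZ(s)\le\min(k,s+1)+(h_\calZ(s)-k)_+$ over $0\le s\le n$ gives
\begin{equation}\label{eq:trivial}
H_\calZ(n)\le N_n-N_{n-k}+E_k(\calZ).
\end{equation}

A partition $\mu=(\mu_1\ge\cdots\ge\mu_a>0)$ is identified with its diagram $\{(i,j):1\le j\le\mu_i\}$, and $\mu^-=(\mu_2,\ldots,\mu_a)$. A \emph{block} (or lower set) of shape $\mu$ is a set
\[
\calA=\{(x_i,y_j):(i,j)\in\mu\},
\]
where the $x_i$ are distinct and the $y_j$ are distinct. These numbers are the \emph{position} of the block. Grids are the blocks of rectangular shape.

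If $(\alpha+1,\beta+1)\notin\mu$, the polynomial $\prod_{i\le\alpha}(x-x_i)\prod_{j\le\beta}(y-y_j)$ vanishes on $\calA$. Since $|\calA|=|\mu|$, this accounts for all leading monomials. Thus $h_\calA(s)$ is the number of cells of $\mu$ with $i+j=s+2$. It does not depend on the position, and we write $h_\mu$, $\sigma(\mu)$ and $E_k(\mu)$.

For partitions of the same integer, $\sigma\trianglelefteq\tau$ means that $\sigma_1+\cdots+\sigma_k\le\tau_1+\cdots+\tau_k$ for all $k$. A property of several blocks holds for \emph{generic} positions if it holds outside the zero set of a nonzero polynomial in all their coordinates.

\section{Vandermonde determinants of unions of blocks}
\subsection{The main results}
Let $\calA_1,\ldots,\calA_r$ be blocks of shapes $\mu^1,\ldots,\mu^r$. Let $\sigma$ be the partition obtained by listing all parts of $\sigma(\mu^1),\ldots,\sigma(\mu^r)$ in nonincreasing order.

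\begin{theorem}\label{thm:rank}
Let $\calZ\subset\bbR^2$ be a fixed finite set, possibly empty, and let $n\ge0$. For all positions of the blocks,
\begin{equation}\label{eq:main}
d_{\calZ\cup\calA_1\cup\cdots\cup\calA_r}(n)\ \ge\ \max_{k\ge0}\Big(d_\calZ(n-k)-\sum_{i>k}\sigma_i\Big).
\end{equation}
For generic positions, equality holds.
\end{theorem}

\begin{theorem}\label{thm:sep}
Assume that $|\mu^1|+\cdots+|\mu^r|=N_n$, and put $\delta=(n+1,n,\ldots,1)$. Let $V(\bfx,\bfy)$ be the Vandermonde determinant for $\Pi_n$ of the points of the blocks, as a polynomial in all their abscissas $\bfx$ and all their ordinates $\bfy$.
\begin{enumerate}
\item[(i)] $V\not\equiv0$ if and only if $\sigma\trianglelefteq\delta$.
\item[(ii)] $V=F(\bfx)G(\bfy)$ with nonzero polynomials $F,G$ if and only if $\sigma=\delta$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark}. For $\calZ=\emptyset$, Theorem~\ref{thm:rank} says that the generic rank is
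\begin{equation}\label{eq:rank}
H_{\calA_1\cup\cdots\cup\calA_r}(n)=\min_{k\ge0}\Big(N_n-N_{n-k}+\sum_{i>k}\sigma_i\Big).
\end{equation}
So a generic block of shape $\mu$ has the same effect on the rank as generic vertical lines carrying $\sigma_1(\mu),\sigma_2(\mu),\ldots$ generic points.

\medskip
The inequality \eqref{eq:main} is proved in Section~\ref{sec:bound}. For equality we send the blocks to infinity one at a time. Degenerations of this kind are familiar from Hermite interpolation \cite{Hir85,Dum07}. The main task, carried out in Section~\ref{sec:key}, is to show that the limiting determinant does not vanish.

\subsection{A bound valid for all positions}\label{sec:bound}
We use the following theorem of Davis \cite{Dav85}; see also \cite{BGM94}.
\begin{quote}
If $\calZ$ is a finite planar set and $h_\calZ(s)=h_\calZ(s+1)=m\le s$, then some nonzero polynomial of degree at most $m$ vanishes at all but $E_m(\calZ)$ points of $\calZ$.
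\end{quote}
For $m=0$ this is trivial. For real points the polynomial can be taken real, by passing to its real or imaginary part.

\begin{proposition}\label{prop:bound}
For all finite sets $\calZ,\calA\subset\bbR^2$ and all $k\ge0$,
\[
d_{\calZ\cup\calA}(n)\ge d_\calZ(n-k)-E_k(\calA).
\]
\end{proposition}
\begin{proof}
It suffices to treat the smallest $k$ that maximizes the right-hand side. We may assume that $k\ge1$ and that the maximum is positive. Put $s=n-k$, so that $d_\calZ(s)>0$. Comparison with $k-1$ and $k+1$ gives
\[
\sigma_k(\calA)>s+2-h_\calZ(s+1),\qquad \sigma_{k+1}(\calA)\le s+1-h_\calZ(s).
\]

Suppose first that $h_\calZ(s+1)<h_\calZ(s)$. Then $\sigma_k(\calA)-\sigma_{k+1}(\calA)\ge3$. Hence $h_\calA$ takes the value $k$ at $k+\sigma_{k+1}(\calA)$ and at the next integer. By Davis' theorem, a nonzero $p\in\Pi_k$ vanishes at all but $E_k(\calA)$ points of $\calA$. Multiply $p$ by the polynomials in $\Pi_{n-k}$ that vanish on $\calZ$ and at those remaining points. This gives the claim.

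Otherwise $h_\calZ(s+1)=h_\calZ(s)=m\le s$ by \eqref{eq:unimodal}. Now a nonzero $p\in\Pi_m$ vanishes at all but $E_m(\calZ)$ points of $\calZ$. Considering multiples of $p$ and using \eqref{eq:trivial}, we obtain
\[
d_{\calZ\cup\calA}(n)\ge N_{n-m}-E_m(\calZ)-H_\calA(n-m)\ge N_{s-m}-E_m(\calZ)-E_k(\calA).
\]
By \eqref{eq:unimodal}, $h_\calZ(j)$ equals $j+1$ for $j<m$, is at least $m$ for $m\le j\le s$, and is at most $m$ for $j>s$. Therefore
\[
N_{s-m}-E_m(\calZ)=\sum_{j=m}^{s}\big(j+1-h_\calZ(j)\big)=d_\calZ(s).\qedhere
\]
\end{proof}

\subsection{The limiting determinant}\label{sec:key}
A \emph{profile} is a finitely supported sequence $\gamma=(\gamma_\alpha)_{\alpha\in\bbZ}$ of nonnegative integers with $\gamma_\alpha\ge\gamma_{\alpha-1}-1$. Its \emph{cells} are the pairs $(\alpha,\rho)$ with $1\le\rho\le\gamma_\alpha$. We call $\alpha$ the \emph{level} and $\rho$ the \emph{depth} of the cell. The number of cells of depth greater than $k$ is
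\[
E_k(\gamma)=\sum_\alpha(\gamma_\alpha-k)_+ .
\]
We say that $\gamma$ \emph{fits} $\mu$ if $E_0(\gamma)=|\mu|$ and $E_k(\gamma)\le E_k(\mu)$ for all $k\ge1$.

\begin{proposition}\label{prop:key}
If $\gamma$ fits $\mu$, then the Laurent polynomial
\[
W=\det\big[x_i^{\alpha}\,y_j^{-\alpha-\rho}\big]_{(i,j)\in\mu,\ (\alpha,\rho)\in\gamma}
\]
is nonzero. More precisely, some monomial in the $x_i$ has in $W$ a coefficient $C(y_1,y_2,\ldots)$ such that $C(q,q^2,\ldots)\ne0$ for every transcendental $q$.
\end{proposition}

To prove this, replace $x_i^\alpha$ by an indeterminate $P_{i\alpha}$ and expand:
\begin{equation}\label{eq:expand}
\calW=\det\big[P_{i\alpha}\,y_j^{-\alpha-\rho}\big]=\sum_M C_M(\bfy)\prod_{i,\alpha}P_{i\alpha}^{m_{i\alpha}} .
\end{equation}
Here $M=(m_{i\alpha})$ runs over the nonnegative integer matrices with row sums $\mu_1,\ldots,\mu_a$ and column sums $\gamma_\alpha$. The \emph{weight} of $M$ is the vector with entries $w_i(M)=\sum_\alpha\alpha\, m_{i\alpha}$, so that
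\[
W=\sum_M C_M(\bfy)\prod_i x_i^{w_i(M)}.
\]
We compare weights lexicographically. Different matrices can have the same weight, and we must exclude cancellation between them. Put
\[
c_i(\alpha)=\sum_{\beta\le\alpha}m_{i\beta},\qquad \gamma^i_\alpha=\sum_{j\ge i}m_{j\alpha},
\]
with $c_{a+1}=0$ and $\gamma^{a+1}=0$. We call $M$ \emph{admissible} if
\begin{equation}\label{eq:adm}
c_{i+1}(\alpha)\le c_i(\alpha-1),\qquad \gamma^{i+1}_\alpha\ge\gamma^i_{\alpha-1}-1\qquad(1\le i\le a,\ \alpha\in\bbZ).
\end{equation}
These matrices encode Littlewood--Richardson tableaux, or pictures \cite{Zel81}, but we will only use \eqref{eq:adm}.

\begin{lemma}\label{lem:rec}
Let $b=\mu_1$. For $k\ge0$, with the convention $E_{-1}=\infty$,
\begin{equation}\label{eq:rec}
E_k(\mu)=\min\big\{E_k(\mu^-)+(b-k)_+,\ E_{k-1}(\mu^-)\big\}.
\end{equation}
If an admissible matrix exists, then $\gamma$ fits $\mu$.
\end{lemma}
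\begin{proof}
The case $k=0$ is clear, so let $k\ge1$. We have $h_\mu(s)=h_{\mu^-}(s-1)+1$ for $0\le s<b$, and $h_\mu(s)=h_{\mu^-}(s-1)$ for $s\ge b$. Hence
\begin{align*}
E_k(\mu)-E_k(\mu^-)&=\#\{s:k\le s<b,\ h_{\mu^-}(s-1)\ge k\}\le(b-k)_+,\\
E_{k-1}(\mu^-)-E_k(\mu)&=\#\{s: s\ge b,\ h_{\mu^-}(s-1)\ge k\}\ge0 .
\end{align*}
The integers $s$ with $h_{\mu^-}(s-1)\ge k$ form an interval starting at $k$. So if the second count is positive, the first equals $(b-k)_+$. This proves \eqref{eq:rec}.

Now let $M$ be admissible. The second condition in \eqref{eq:adm} gives $E_k(\gamma)\le E_{k-1}(\gamma^2)$. The first gives $\gamma^i_\alpha\le c_i(\alpha)$, by downward induction on $i$. If $E_k(\gamma)>0$ and $\alpha$ is the first level with $\gamma_\alpha>k$, then
\[
E_k(\gamma)-E_k(\gamma^2)\le(\gamma_\alpha-k)+\big(b-c_1(\alpha)\big)\le b-k .
\]
By induction on the number of rows, $\gamma^2$ fits $\mu^-$. Thus \eqref{eq:rec} yields $E_k(\gamma)\le E_k(\mu)$.
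\end{proof}

The next lemma is the central step of the paper.

\begin{lemma}\label{lem:greedy}
If $\gamma$ fits $\mu$, then admissible matrices exist, and exactly one of them has the least weight.
\end{lemma}
\begin{proof}
\emph{Step 1: a bound for the first row.} Let $b=\mu_1$. Consider a possible first row $(m_\alpha)$, with sum $b$ and partial sums $c(\alpha)$. We regard it as removing the $m_\alpha$ deepest cells of each level $\alpha$, which leaves $\gamma'_\alpha=\gamma_\alpha-m_\alpha$ cells.

Call a cell $(\alpha,\rho)$ of $\gamma$ \emph{exposed} if $\rho\ge\gamma_{\alpha-1}$. The condition $\gamma'_\alpha\ge(\gamma_{\alpha-1}-1)_+$ says that only exposed cells are removed, and it makes $\gamma'$ a profile. Level $\beta$ has $(\gamma_\beta-k)_+-(\gamma_{\beta-1}-1-k)_+$ exposed cells of depth $>k$. The number of such cells at levels $\le\alpha$ is therefore
\begin{equation}\label{eq:f}
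f_k(\alpha)=(\gamma_\alpha-k)_++\#\{\beta<\alpha:\gamma_\beta>k\}.
\end{equation}
In particular $f_k(\infty)=E_k(\gamma)-E_{k+1}(\gamma)$. Put
\[
u_k=b+E_k(\mu^-)-E_k(\gamma),\qquad g(\alpha)=\min_{k\ge0}\big(u_k+f_k(\alpha)\big).
\]
Exactly $E_k(\gamma)-E_k(\gamma')$ removed cells have depth $>k$. Hence
\begin{equation}\label{eq:slack}
E_k(\mu^-)-E_k(\gamma')=u_k-\#\{\text{removed cells of depth}\le k\}.
\end{equation}
For the first row of an admissible matrix, the left-hand side is nonnegative by Lemma~\ref{lem:rec}. Such a row therefore satisfies
\begin{equation}\label{eq:cg}
c(\alpha)\le g(\alpha)\qquad\text{for all }\alpha .
\end{equation}

We record some properties of $g$. Since $\gamma$ fits $\mu$, \eqref{eq:rec} gives
\[
u_k\ge\min(k,b),\qquad u_k+f_k(\infty)=b+E_k(\mu^-)-E_{k+1}(\gamma)\ge b.
\]
Also $u_0=0$, and $u_k=b$ for large $k$. So $g$ is nondecreasing and goes from $0$ to $b$. Its increment at $\alpha$ is at most the number of exposed cells of level $\alpha$, because this holds for each $f_k$. Finally, $E_b(\mu)=0$ implies $\gamma_\alpha\le b$, and then \eqref{eq:f} gives $g(\alpha)\ge\gamma_\alpha$.

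\smallskip
\emph{Step 2: the construction.} We choose the rows successively, by
\[
c_1=g_1,\qquad c_{i+1}(\alpha)=\min\{g_{i+1}(\alpha),\,c_i(\alpha-1)\}.
\]
Here $g_i$ is the function $g$ for the partition $(\mu_i,\ldots,\mu_a)$ and the profile left by the first $i-1$ rows. Each $c_i$ is nondecreasing and goes from $0$ to $\mu_i$. We show by induction that each row, in the notation of Step~1, has the following properties:
\begin{enumerate}
\item[(a)] $c(\alpha)\ge\gamma_\alpha$ for all $\alpha$;
\item[(b)] if $m_\alpha=0$, then $c(\alpha)=g(\alpha)$;
\item[(c)] $m_\alpha$ is at most the number of exposed cells of level $\alpha$;
\item[(d)] $\gamma'$ fits $\mu^-$.
\end{enumerate}
Property (d) allows the construction to continue. For the first row, (a)--(c) follow from Step~1.

We will use the following immediate consequence of (c).
\begin{enumerate}
\item[($*$)] Suppose that $c(\eta)=u_k+f_k(\eta)$, and that at most $u_k$ cells of depth $\le k$ are removed at levels $\le\eta$. Then exactly $u_k$ are, and every exposed cell of depth $>k$ at these levels is removed.
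\end{enumerate}

\emph{Step 3: (b) and (c) imply (d).} Suppose that (d) fails. By \eqref{eq:slack}, there are $\alpha$ and $k$ such that more than $u_k$ cells of depth $\le k$ are removed at levels $\le\alpha$. Take the smallest such $\alpha$, and for it the largest such $k$. The latter exists because $u_k=b$ for large $k$.

A cell of depth $\le k$ is removed at level $\alpha$, so $\gamma'_\alpha<k$. Since $c(\alpha)\le u_k+f_k(\alpha)$, some exposed cell of depth $>k$ at a level $\beta\le\alpha$ is not removed. Then $\gamma'_\beta>k$ and $\beta<\alpha$. By (c), we have $\gamma'_{\eta+1}\ge\gamma_\eta-1\ge\gamma'_\eta$ whenever $m_\eta\ge1$. Hence $m_\eta=0$ for some $\eta$ with $\beta\le\eta<\alpha$.

By (b), $c(\eta)=u_j+f_j(\eta)$ for some $j$, and ($*$) applies by the minimality of $\alpha$. The surviving exposed cell at level $\beta$ shows that $j>k$. Moreover, $u_j$ cells of depth $\le j$ are removed at levels $\le\eta$, and another one is removed at level $\alpha$. This contradicts the maximality of $k$.

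\smallskip
\emph{Step 4: passing to the next row.} Assume (a)--(d) for one row, and mark the data of the next row by primes. Thus $\mu'=\mu^-$, $b'\le b$ and $c'(\alpha)=\min\{g'(\alpha),c(\alpha-1)\}$. Write $\mu''=(\mu')^-$. Property (a) for the next row follows from $g'(\alpha)\ge\gamma'_\alpha$ and
\begin{equation}\label{eq:a}
c(\alpha-1)=c(\alpha)-m_\alpha\ge\gamma'_\alpha .
\end{equation}

To prove (b), suppose that $m'_\alpha=0$ and $c'(\alpha)<g'(\alpha)$. Put $K=c(\alpha-1)$. Then $K=c'(\alpha)=c'(\alpha-1)\le c(\alpha-2)$. Hence $m_{\alpha-1}=0$ and
\begin{equation}\label{eq:contra}
g'(\alpha-1)\ge K,\qquad g'(\alpha)>K .
\end{equation}
By (b) for the current row, $K=u_k+f_k(\alpha-1)$ for some $k$. By (d) and \eqref{eq:slack}, we may apply ($*$) with $\eta=\alpha-1$. We obtain three facts:
\begin{itemize}
\item every exposed cell of depth $>k$ at levels $<\alpha$ is removed;
\item the $b-K$ cells removed at levels $\ge\alpha$ all have depth $>k$;
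\item $E_k(\gamma')=E_k(\mu')$.
\end{itemize}
There are two cases, according to the term that attains the minimum in \eqref{eq:rec} for $\mu'$.

\emph{Case 1: $E_k(\mu')=E_k(\mu'')+(b'-k)_+$.} From $\min(k,b)\le u_k\le K<b'\le b$ we get $k\le u_k<b'$, and so $u'_k=k$. Suppose that some level $\beta<\alpha$ has $\gamma_\beta>k$, and take the first one. Its cells of depth $>k$ are exposed, hence removed, so $\gamma'_\beta\le k$. Then \eqref{eq:f} gives $f'_k(\alpha-1)<f_k(\alpha-1)$. Thus $g'(\alpha-1)<K$, against \eqref{eq:contra}.

There is therefore no such level, and $K\le g'(\alpha-1)\le k\le u_k=K$. By \eqref{eq:a}, $\gamma'_\alpha\le k$. So $f'_k(\alpha)=0$ and $g'(\alpha)\le k=K$, again against \eqref{eq:contra}.

\emph{Case 2: $k\ge1$ and $E_k(\mu')=E_{k-1}(\mu'')$.} Now
\[
u'_{k-1}=b'+E_k(\gamma')-E_{k-1}(\gamma')=b'-f'_{k-1}(\infty).
\]
If a cell $(\beta,\rho)$ with $\rho>k$ is removed, then $\gamma'_{\beta+1}\ge\rho-1\ge\gamma'_\beta$. So $(\beta+1,\rho-1)$ is an exposed cell of $\gamma'$ of depth $>k-1$. It follows that $f'_{k-1}(\infty)-f'_{k-1}(\alpha)\ge b-K$. Hence $g'(\alpha)\le b'-(b-K)\le K$, against \eqref{eq:contra}. This proves (b).

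We prove (c) by induction on $\alpha$. If $c'(\alpha-1)=g'(\alpha-1)$, then $m'_\alpha\le g'(\alpha)-g'(\alpha-1)$, and Step~1 applies. Otherwise $c'(\alpha-1)=c(\alpha-2)$, so $m'_\alpha\le m_{\alpha-1}$. In this case (b) and the induction on $\alpha$ give $\gamma'_{\alpha-1}\ge m'_{\alpha-1}\ge1$. The number of exposed cells of $\gamma'$ at level $\alpha$ is then
\[
\gamma'_\alpha-\gamma'_{\alpha-1}+1\ge\gamma_{\alpha-1}-\gamma'_{\alpha-1}=m_{\alpha-1}\ge m'_\alpha .
\]
This proves (c), and Step~3 gives (d).

\smallskip
\emph{Step 5: minimality.} By (d) for the last row, all cells are removed. The resulting matrix $M$ is admissible, by its definition and by (c). Let $\widetilde M$ be another admissible matrix, and let $i$ be the first row in which they differ. Applying \eqref{eq:cg} to the rows $i,\ldots,a$ of $\widetilde M$ gives $\widetilde c_i\le g_i$. Together with \eqref{eq:adm}, this gives $\widetilde c_i\le c_i$. Therefore
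\[
w_i(\widetilde M)-w_i(M)=\sum_\alpha\big(c_i(\alpha)-\widetilde c_i(\alpha)\big)>0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:coef}
If $M$ is admissible, then $C_M(q,q^2,\ldots)$ is a nonzero Laurent polynomial in $q$ with integer coefficients.
\end{lemma}
\begin{proof}
The coefficient $C_M$ is a signed sum over the bijections $\pi$ from $\mu$ to the cells of $\gamma$ that send $m_{i\alpha}$ cells of row $i$ to level $\alpha$. Let $B_J(\pi)$ be the sum of $\alpha+\rho$ over the images of the first $J$ columns of $\mu$. For $y_j=q^j$, the exponent of $q$ in the term of $\pi$ is a constant plus $\sum_{J=1}^{\mu_1}B_J(\pi)$. We show that this sum has a unique minimizer.

Fill row $i$ of $\mu$, in nondecreasing order, with $m_{i\alpha}$ copies of each $\alpha$. By \eqref{eq:adm}, the columns of this tableau $T$ increase strictly. Fix $J$, and let $\kappa_\alpha$ count the entries $\alpha$ in the first $J$ columns. We claim that
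\begin{equation}\label{eq:kappa}
\kappa_\alpha\ge\kappa_{\alpha-1}-1 .
\end{equation}
We may assume that $\kappa_{\alpha-1}>0$. Let $i$ be the first row with an entry $\alpha-1$ in these columns, and let $z$ be the number of entries $\alpha-1$ of row $i$ beyond column $J$. Then $\kappa_{\alpha-1}=\gamma^i_{\alpha-1}-z$. An entry $\alpha$ in a later row and beyond column $J$ shares its column with one of those $z$ entries. Hence $\kappa_\alpha\ge\gamma^{i+1}_\alpha-z$, and \eqref{eq:adm} gives \eqref{eq:kappa}.

Now suppose that $\pi$ sends $\kappa_\alpha+e_\alpha$ cells of the first $J$ columns to level $\alpha$. Since the rows of $T$ are sorted, $\sum_{\beta\le\alpha}e_\beta\le0$ for all $\alpha$, and $\sum_\beta e_\beta=0$. The depths within one level are distinct, so
\begin{align*}
B_J(\pi)&\ge\sum_\alpha\left[\alpha(\kappa_\alpha+e_\alpha)+\binom{\kappa_\alpha+e_\alpha+1}{2}\right]\\
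&=\sum_\alpha\left[\alpha\kappa_\alpha+\binom{\kappa_\alpha+1}{2}\right]+\frac12\sum_\alpha e_\alpha^2+\sum_\alpha(\alpha+\kappa_\alpha)e_\alpha .
\end{align*}
By \eqref{eq:kappa}, $\alpha+\kappa_\alpha$ is nondecreasing. Summation by parts shows that the last sum is nonnegative. Thus $B_J(\pi)$ is at least the first sum of the last line. Equality holds exactly when $e=0$ and the depths used at level $\alpha$ are $1,\ldots,\kappa_\alpha$.

Equality for all $J$ forces the levels in each row to be sorted, so that they form $T$. It then forces the entries $\alpha$ of $T$ to receive the depths $1,2,\ldots$ from left to right. This describes exactly one bijection, and that bijection attains equality for all $J$.
\end{proof}

The last lemma is a form of standard monomial theory for $SL_2$; see \cite{Ful97}. We include a proof of the version that we need.

\begin{lemma}\label{lem:ballot}
Let $\Phi$ be a polynomial in $U_1,V_1,\ldots,U_l,V_l$ over a field of characteristic zero. Assume that $\Phi$ is homogeneous in each pair $(U_i,V_i)$ and in $(U_1,\ldots,U_l)$, and that $D\Phi=0$, where $D=\sum_iV_i\,\partial/\partial U_i$. Write $p\preceq p'$ if $p_1+\cdots+p_i\le p'_1+\cdots+p'_i$ for all $i$. If $U^pV^q$ is a monomial of $\Phi$ with $p$ maximal for $\preceq$, then
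\begin{equation}\label{eq:ballot}
\sum_{j\ge i}p_j\le\sum_{j>i}q_j\qquad(1\le i\le l).
\end{equation}
\end{lemma}
\begin{proof}
First let $p$ be lexicographically largest. Write $\Phi=\sum_eU_1^eV_1^{d-e}\Phi_e$. Then $D\Phi_e=-(e+1)\Phi_{e+1}$, so $\Phi_{p_1}$ lies in the kernel of $D$ and in the image of $D^{p_1}$. The operator $D$ is the raising operator of an action of $\mathfrak{sl}_2$, for which $\Phi_{p_1}$ is a highest weight vector of weight $\omega=\sum_{j>1}(q_j-p_j)$. Since $D^{\omega+1}$ vanishes on the isotypic component of highest weight $\omega$, we get $p_1\le\omega$. This is \eqref{eq:ballot} for $i=1$. The other cases follow by induction, applied to $\Phi_{p_1}$.

Conversely, if $U^pV^q$ satisfies \eqref{eq:ballot}, its factors $U_i$ can be matched with distinct factors $V_j$, $j>i$. Replace each matched product by $U_iV_j-U_jV_i$. The result is a polynomial $\Psi_p$ in the kernel of $D$. It contains $U^pV^q$, and all its other monomials are smaller for $\preceq$. By successive subtraction of leading terms, $\Phi=\sum_p a_p\Psi_p$.

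Now let $p$ be any maximal exponent of $\Phi$. There is $p'\succeq p$ with $a_{p'}\ne0$. A maximal such $p'$ occurs in $\Phi$, so it equals $p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Let $M^*$ be the admissible matrix of least weight. By Lemma~\ref{lem:coef}, $C_{M^*}\ne0$. Let $M$ be any matrix of least weight among all those with $C_M\ne0$. We show that $M$ is admissible. We use two differential identities for $\calW$, of the type that describes tensor product multiplicities in \cite{PRV67}.

Fix $i<a$. Take $U=(P_{i+1,\alpha})_\alpha$ and $V=(P_{i\alpha})_\alpha$, listed by decreasing $\alpha$. The substitution $U\to U+tV$ adds multiples of the rows $(i,j)$ of the matrix in \eqref{eq:expand} to the rows $(i+1,j)$. So $D\calW=0$. Let $\Phi$ be the coefficient in $\calW$ of the monomial that $M$ prescribes in the remaining variables $P$. A monomial of $\Phi$ that is larger for $\preceq$ than that of $M$ would have smaller weight. Lemma~\ref{lem:ballot}, over the field $\mathbb{Q}(\bfy)$, therefore gives the first condition in \eqref{eq:adm}.

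Next fix $\alpha$, and take $U_i=P_{i,\alpha-1}$ and $V_i=P_{i\alpha}$ for $1\le i\le a$. For $\rho\ge2$, the substitution $U\to U+tV$ adds $t$ times the column $(\alpha,\rho-1)$ to the column $(\alpha-1,\rho)$. The former column exists because $\gamma$ is a profile. Only the column $(\alpha-1,1)$ can change the determinant, so $D^2\calW=0$. Define $\Phi$ as before. With one more pair of variables, the polynomial
\[
V_{a+1}\Phi-U_{a+1}D\Phi
\]
is annihilated by the extended operator $D$. The monomial of $M$, multiplied by $V_{a+1}$, is maximal in it, again by the minimality of the weight. Now \eqref{eq:ballot} reads $\gamma^i_{\alpha-1}\le\gamma^{i+1}_\alpha+1$, which is the second condition in \eqref{eq:adm}.

Thus $M$ is admissible, and Lemma~\ref{lem:greedy} gives $M=M^*$. Hence the coefficient of $\prod_ix_i^{w_i(M^*)}$ in $W$ is $C_{M^*}$. Lemma~\ref{lem:coef} completes the proof.
\end{proof}

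\subsection{Proof of Theorem~\ref{thm:rank}}\label{sec:proof1}
We begin with one block $\calA$ of shape $\mu$. Consider the leading monomials of the polynomials in $\Pi_n$ that vanish on $\calZ$. This set is closed under multiplication by $x$ and $y$, as long as the degree does not exceed $n$. It therefore has the form
\[
\{x^\alpha y^{n+1-\alpha-\rho}:(\alpha,\rho)\in\gamma\}
\]
for a profile $\gamma$, and $E_k(\gamma)=d_\calZ(n-k)$. Choose monic polynomials $p_{\alpha\rho}$ vanishing on $\calZ$ with these leading monomials. On $\Pi_n$, our monomial order is given by the weights $n+2$ for $x$ and $n+1$ for $y$. So, with suitable exponents $\omega_{\alpha\rho}$,
\begin{equation}\label{eq:limit}
\lim_{t\to\infty}t^{-\omega_{\alpha\rho}}\,p_{\alpha\rho}(t^{n+2}x,t^{n+1}y)=x^\alpha y^{n+1-\alpha-\rho}.
\end{equation}

Put $e=\max_k\big(E_k(\gamma)-E_k(\mu)\big)\ge0$. Deleting a cell of greatest depth from a profile leaves a profile, and lowers every positive $E_k$ by one. After $e$ such deletions we have a profile $\widetilde\gamma$ with $E_k(\widetilde\gamma)\le E_k(\mu)$ for all $k\ge0$. Adding cells of depth one at empty levels turns $\widetilde\gamma$ into a profile that fits $\mu$.

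By Proposition~\ref{prop:key}, the monomials in \eqref{eq:limit} with $(\alpha,\rho)\in\widetilde\gamma$ are linearly independent on some block of shape $\mu$. The corresponding $p_{\alpha\rho}$ are then independent on the rescaled block, for large $t$. For this position,
\[
d_{\calZ\cup\calA}(n)\le e=\max_{k\ge0}\big(d_\calZ(n-k)-E_k(\mu)\big).
\]
Proposition~\ref{prop:bound} gives the reverse inequality for all positions.

For several blocks, note that
\[
\sum_{i>k}\sigma_i=\min_{k_1+\cdots+k_r=k}\big(E_{k_1}(\mu^1)+\cdots+E_{k_r}(\mu^r)\big).
\]
Repeated use of Proposition~\ref{prop:bound} therefore gives \eqref{eq:main}. By induction on $r$, we can place the first $r-1$ blocks so that equality holds in all degrees $\le n$. The case of one block, applied to $\calZ\cup\calA_1\cup\cdots\cup\calA_{r-1}$, then yields a position with equality for $r$ blocks. A minor of the Vandermonde matrix that is nonzero at this position is nonzero generically. \qed

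\subsection{Proof of Theorem~\ref{thm:sep}}
By Theorem~\ref{thm:rank} with $\calZ=\emptyset$, we have $V\not\equiv0$ if and only if $\sum_{i>k}\sigma_i\ge N_{n-k}$ for all $k$. Since $N_{n-k}=\sum_{i>k}\delta_i$, this proves (i).

\smallskip
\emph{The variables separate if $\sigma=\delta$.} Replace each power $x_i^\alpha$ in the Vandermonde matrix by an indeterminate $P_{i\alpha}$, $0\le\alpha\le n$, and fix $\bfy$. The determinant has degree $\mu^\ell_i$ in the $i$-th row of $P$ belonging to the block $\calA_\ell$. It is unchanged when a multiple of a row is added to a later row of the same block. Polynomials in the rows of one block with these two properties form the irreducible $GL_{n+1}$-module of highest weight $\mu^\ell$ \cite{Ful97}.

The determinant also has degree $n+1-\alpha$ in column $\alpha$ of $P$, and is unchanged when a multiple of a column is added to a later one. It thus lies in the space of highest weight vectors of weight $\delta$ in the tensor product of these modules. The dimension of that space is the Littlewood--Richardson number $c^\delta_{\mu^1,\ldots,\mu^r}$. If this number is $1$, the determinant equals $F_0(P)G(\bfy)$, and we are done by (i).

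In terms of characters of symmetric groups, this number is the inner product of $\chi^{\mu^1}\times\cdots\times\chi^{\mu^r}$ with the restriction of $\chi^\delta$. All hook lengths of $\delta$ are odd. By the Murnaghan--Nakayama rule, $\chi^\delta$ therefore vanishes on permutations of even order.

The partition $\sigma(\mu)$ is obtained by sliding the cells of $\mu$ along their antidiagonals towards the first row. This is the $2$-regularization of $\mu$. James' theorem \cite{Jam76} states that, on permutations of odd order, $\chi^\mu$ is the irreducible $2$-modular Brauer character labelled by $\sigma(\mu)$ plus a combination of those labelled by partitions $\tau\rhd\sigma(\mu)$ with distinct parts. Partitions with distinct parts satisfy $\sigma(\tau)=\tau$, so these relations can be inverted. On permutations of odd order we obtain
\[
\chi^\mu=\chi^{\sigma(\mu)}+\sum_{\tau\rhd\sigma(\mu)}a_\tau\chi^\tau .
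\]
We substitute this for each $\mu^\ell$. By the Littlewood--Richardson rule, $c^\delta_{\tau^1,\ldots,\tau^r}$ vanishes unless $\delta$ dominates the union of the $\tau^\ell$, and it equals $1$ when $\delta$ is that union. The union is $\sigma=\delta$ in the leading term and strictly dominates $\delta$ in all other terms. Hence $c^\delta_{\mu^1,\ldots,\mu^r}=1$.

\smallskip
\emph{The variables separate only if $\sigma=\delta$.} Suppose that $V=F(\bfx)G(\bfy)\not\equiv0$. Fix a transcendental $q>1$ and any integers $s_1,\ldots,s_r$. We claim that there is a unisolvent position in which every block $\calA_\ell$ has the form
\begin{equation}\label{eq:geom}
x_i=\xi_\ell\,q^{-i},\qquad y_j=\xi_\ell\,q^{\,j-s_\ell},\qquad \xi_\ell>0 .
\end{equation}

Start from any unisolvent position and move the blocks one at a time. Let $\mu$ be the shape of the block being moved, and let $\calZ$ be the union of the others. Then $d_\calZ(n)=|\mu|$. By Proposition~\ref{prop:bound}, the profile $\gamma$ of Section~\ref{sec:proof1} fits $\mu$.

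As a function of the moving block, $V$ is a nonzero multiple of $\det[p_{\alpha\rho}(x_i,y_j)]$. Let $F^*$ and $G^*$ be the homogeneous parts of top degree of $F$ and $G$ in the coordinates of this block. By \eqref{eq:limit} and Proposition~\ref{prop:key}, $F^*G^*$ is a nonzero multiple of
\[
\det\big[x_i^\alpha y_j^{n+1-\alpha-\rho}\big].
\]
Hence $G^*$ is, up to a monomial and a constant, the coefficient $C$ of Proposition~\ref{prop:key}. In particular $G^*(q,q^2,\ldots)\ne0$.

Interchanging $x$ and $y$ gives a determinant of the same form, for the transposed shape and another profile. All the numbers $E_k$ are unchanged. So the same argument gives $F^*(q^{-1},q^{-2},\ldots)\ne0$. Therefore $V\ne0$ when the block is placed as in \eqref{eq:geom} with $\xi_\ell$ large. This proves the claim.

Now fix $t\ge1$. By \eqref{eq:unimodal}, the $t$ largest values of $h_{\mu^\ell}$ can be taken at consecutive arguments. Their sum is $\sum_k\min(\sigma_k(\mu^\ell),t)$. Choose $s_\ell$ so that they correspond to the antidiagonals $i+j=s_\ell+1,\ldots,s_\ell+t$. In the position \eqref{eq:geom}, the lines $y=qx,\ldots,y=q^tx$ then contain $\sum_i\min(\sigma_i,t)$ nodes. The restriction of $\Pi_n$ to $t$ lines has dimension at most $N_n-N_{n-t}$. Unisolvence thus implies
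\[
\sum_i\min(\sigma_i,t)\le N_n-N_{n-t}=\sum_i\min(\delta_i,t)\qquad\text{for all }t\ge1 .
\]
These sums are the partial sums of the conjugate partitions. Conjugation reverses dominance, so $\delta\trianglelefteq\sigma$. Together with (i), this gives $\sigma=\delta$. \qed

\subsection{Discussion}
The condition $\sigma\trianglelefteq\delta$ is stronger than counting the nodes on grid lines. For $n=4$, take a $3\times3$ grid, five points on a vertical line and one more point. Each block imposes independent conditions, and no $k$ grid lines carry more than $N_4-N_{4-k}$ nodes. However, $\sigma=(5,5,3,1,1)$ is not dominated by $(5,4,3,2,1)$. The vanishing quartic consists of the line and a member of the pencil of cubics through the grid.

Theorem~\ref{thm:rank} does not extend to confluent blocks. A \emph{triangular} block, of shape $(m,m-1,\ldots,1)$, tends to a point of multiplicity $m$ when its lines coalesce. Two generic blocks of shape $(2,1)$ are unisolvent for $\Pi_2$, whereas two double points always lie on a double line. Corollary~\ref{cor:square} below shows that generic triangular blocks have no such defects, in any degree.

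We have not treated configurations in which different blocks are required to share grid lines. For these, \eqref{eq:main} remains valid but need not be sharp.

\section{Application to Padua-like points with any number of grids}
\subsection{Main definitions}
For an $a\times b$ grid,
\[
\sigma(\mu)=(a+b-1,\ a+b-3,\ \ldots,\ |a-b|+1),\qquad E_k(\mu)=(a-k)_+(b-k)_+ .
\]
Its points impose independent conditions on $\Pi_n$ if and only if $a+b\le n+2$. As in \cite{DU14}, we call the grid \emph{almost square} if $|a-b|\le1$. A triangular block has $\sigma(\mu)=\mu$.

The two grids of the Padua-like points have the partitions $(n+1,n-1,\ldots)$ and $(n,n-2,\ldots)$. For odd $n$ their sizes are $\frac{n+1}2\times\frac{n+3}2$ and $\frac{n+1}2\times\frac{n+1}2$. In both parities $\sigma=\delta$. So Theorem~\ref{thm:sep} recovers the separation of variables for Padua-like points, although not the explicit factors found in \cite{DU14}.

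\subsection{Unisolvent unions of grids}
\begin{corollary}\label{cor:square}
If each block is an almost square grid or a triangular block, then for generic positions
\[
H_{\calA_1\cup\cdots\cup\calA_r}(n)=\min\Big\{N_n,\ \sum_{\ell=1}^rH_{\calA_\ell}(n)\Big\}.
\]
In particular, generic almost square grids of sizes $a_\ell\times b_\ell$ form a unisolvent set for $\Pi_n$ if and only if $\sum_\ell a_\ell b_\ell=N_n$ and $a_\ell+b_\ell\le n+2$ for all $\ell$.
\end{corollary}
\begin{proof}
Only the inequality $\ge$ needs proof. Let $\psi(k)$ be the expression minimized in \eqref{eq:rank}, and assume that its minimum is less than $N_n$. Let $k$ be the largest minimizer; then $k\le n$. If $k=0$, the rank is the number of points and we are done.

Otherwise put $t=n+1-k\ge1$. Comparing $\psi(k)$ with $\psi(k+1)$, $\psi(k-1)$ and, if $k\ge2$, $\psi(k-2)$, we find
\[
\sigma_{k+1}<t,\qquad\sigma_k\ge t+1,\qquad\sigma_{k-1}+\sigma_k\ge2t+3 .
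\]
So no part of $\sigma$ equals $t$, and at most one equals $t+1$. The parts of each block descend in steps of at most $2$ and end at $1$ or $2$. A block with a part greater than $t$ therefore has a part equal to $t$ or $t+1$. Hence the $k$ largest parts all come from one block, say $\calA_1$. By \eqref{eq:trivial},
\[
\psi(k)=N_n-N_{n-k}+E_k(\calA_1)+\sum_{\ell>1}|\calA_\ell|\ge\sum_\ell H_{\calA_\ell}(n).\qedhere
\]
\end{proof}

For example, four generic $3\times3$ grids are unisolvent for $\Pi_7$. Generic positions are dense, so the grids can be taken arbitrarily close to any prescribed position, interlacing or not.

\begin{corollary}
Let $n\ge1$. If a disjoint union of two grids is unisolvent for $\Pi_n$, then the grids have the Padua-like sizes, up to transposing either of them.
\end{corollary}
\begin{proof}
Let the side lengths be $a_\ell\le b_\ell$. By Theorem~\ref{thm:sep}(i), $\sigma$ has at least $n+1$ parts, none larger than $n+1$. That is, $a_1+a_2\ge n+1$ and $a_\ell+b_\ell\le n+2$.

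For even $n$, one grid must then be a square of side $\frac n2+1$. The other has $\frac n2(\frac n2+1)$ points and both sides at least $\frac n2$, which determines it. For odd $n$, we get $a_1=a_2=\frac{n+1}2$ and $b_\ell\le a_\ell+1$. The number of points then forces exactly one of the grids to be square.
\end{proof}

\subsection{Unions of grids whose variables separate}
Every progression $p,p-2,\ldots,p'$ of positive integers is the partition of a grid, with side lengths $\frac{p-p'}2+1$ and $\frac{p+p'}2$. Theorem~\ref{thm:sep}(ii) therefore takes the following form.

\begin{corollary}
Let $n\ge1$, and consider grids with $N_n$ points in total and independent grid lines. Their Vandermonde determinant is a nonzero product $F(\bfx)G(\bfy)$ if and only if their progressions partition the set $\{1,\ldots,n+1\}$. Up to reordering and transposing the grids, there are exactly $2^{n-1}$ such lists of sizes.
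\end{corollary}
\begin{proof}
The first statement is the condition $\sigma=\delta$. Such a set partition is determined by deciding, for each $i=1,\ldots,n-1$, whether $i$ and $i+2$ lie in the same progression.
\end{proof}

The finest of these partitions gives Radon's configuration \cite{Rad48}, here on lines parallel to the axes, with $n+1,n,\ldots,1$ points on successive lines. The coarsest gives the Padua-like points. An almost square grid always contributes the part $1$ or $2$. So for three or more almost square grids, a nonzero Vandermonde determinant never has separated variables.

\end{document}
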